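# ONE COMPARISON NETWORK: A SHORT PROOF OF THE SPARSE NEURAL SIV ESTIMATION RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the $L_2$ estimation rate of Sparse Neural SIV, a regularized instrumental-variable estimator built from estimated instruments and simulated treatments. We give an elementary proof of the full rate from a subset of the original assumptions. The proof treats each observation and its simulated treatments as one record, compares all candidates with one fixed network, and rounds the fitted weights to a grid. A single exponential-moment bound then controls sampling and simulation error together. No separate Monte Carlo process, input truncation, or spectral calculation is needed. The argument also shows that the source condition and the approximate-validity condition can be removed from the theorem.

## 1 INTRODUCTION

Recovering a structural function from instrumental-variable (IV) moments is an ill-posed inverse problem (Newey & Powell, 2003). DeepIV approaches it by averaging a network over a fitted treatment distribution (Hartford et al., 2017). Li et al. (2024) obtain $L_2$ rates for a Tikhonov-regularized version, and Tan & Syrgkanis (2026) choose its penalty adaptively. Both analyses use observed instruments and exact integration against the fitted distribution. Kang et al. (2026) account for finitely many simulated treatments under a different, Sobolev-penalized criterion.

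Sparse Neural SIV (Anonymous, 2027), hereafter *the source paper*, instead estimates synthetic instruments (SIVs) from the treatments, following Tang et al. (2026). It fits a sparse network by multiplying residuals from two simulated batches. Its main estimation theorem, Theorem 2, bounds the error of a global minimizer when the active treatments are unknown.

The only earlier proof of that theorem known to us is the original one, which runs through Lemmas 3–9 and Proposition 1 of the source paper. It separates sampling, simulation, and nuisance errors and bounds each uniformly over pairs of networks. It then bounds the regularization bias by the spectral theorem. We show that most of these intermediate results are unnecessary.

Our tools are classical. Counting simulation draws as part of an observation comes from simulated-moment estimation (McFadden, 1989; Pakes & Pollard, 1989), and Duan et al. (2021) analyze a double-sampling loss as an ordinary empirical risk. Conditioning on a nuisance sample and comparing the two population risks is standard (Foster & Syrgkanis, 2023; van der Laan, 2026). The one-sided exponential moment is the central-condition argument of van Erven et al. (2015). Weight discretization appears in Schmidt-Hieber (2020, Lemma 5) and in the source paper. We use it with an integrable Lipschitz envelope, as in van der Vaart (1998, Example 19.7). We prove each of these steps directly and invoke no result from the cited works.

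This paper contributes:

(1) **A shorter proof.** Three short lemmas and Markov's inequality give the rate for all the network sizes and batch sizes allowed by the original theorem.

(2) **Fewer assumptions.** The proof does not use the source condition, true-support completeness, or approximate validity of the estimated instrument.

## 2 Problem Setup and Preliminaries

### 2.1 Model and population criterion

The data are i.i.d. copies of $(X,Y)$ from the model

$$X=\Lambda U+\epsilon,\qquad Y=h_0(X)+u_0,\qquad \epsilon\perp U,\qquad E(u_0\mid\epsilon)=0,$$

with square-integrable variables. The matrix $\Lambda\in\mathbb R^{p\times q}$ has rank $q$, and $h_0$ depends on an unknown set $S_0$ of $s$ coordinates. The integers $p,q,s$ are fixed and known.

Let the columns of $B_\parallel$ and $B_\perp$ be orthonormal bases of $\mathrm{col}(\Lambda)$ and $\mathrm{col}(\Lambda)^\perp$. The synthetic instrument is $Z=B_\perp^TX$. Write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(P_{X,Y})$, and put

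$$Th=E\{h(X)\mid Z\},\qquad r=E(Y\mid Z),\qquad Q_\alpha(h)=\|Th-r\|_2^2+\alpha\|h\|_2^2 .$$

Let $h_{\alpha,0}$ minimize $Q_\alpha$ over $L_2(P_{X_{S_0}})$. Since $Y-r$ is orthogonal to functions of $Z$,

$$Q_\alpha(h)=\|Y-Th\|_2^2+\alpha\|h\|_2^2-\|Y-r\|_2^2. \tag{1}$$

### 2.2 Sparse neural estimator

**Networks.** The class $\mathcal H=\mathcal H_{s,n}$ consists of the functions $h(x)=z_{D_n+1}$ computed by

$$z_0=x,\qquad z_l=\sigma_l(W_lz_{l-1}+b_l),\qquad l=1,\dots,D_n+1 .$$

The $D_n\ge1$ hidden layers have width $N_n\ge\max(s,1)$ and ReLU activations. The last map $\sigma_{D_n+1}$ clips a scalar to a fixed interval $[-M,M]$. All parameters lie in $[-B_n,B_n]$, where $B_n\ge1$, and $W_1$ has at most $s$ nonzero columns.

**Nuisance estimates.** A sample $\mathcal D^N$ of size $n_N$ yields complementary orthonormal bases $\widehat B_\parallel,\widehat B_\perp$ and a conditional sampler $\widehat P_V$ on $\mathbb R^q$. For a new observation, define

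$$\widehat Z=\widehat B_\perp^TX,\qquad \widetilde V\sim\widehat P_V(\cdot\mid\widehat Z),\qquad \widetilde X=\widehat B_\parallel\widetilde V+\widehat B_\perp\widehat Z,\qquad \widehat Th=E\{h(\widetilde X)\mid\widehat Z,\mathcal D^N\}.$$

**Structural fit.** An independent sample $\mathcal D^T$ has size $n=n_T$. Its $i$th observation receives draws $\widetilde X^{(b)}_{ij}$, for $b=1,2$ and $j=1,\dots,m_n$, generated as above from $\widehat Z_i$. All draws are independent given the two samples. With $A_{i,b}(h)=m_n^{-1}\sum_jh(\widetilde X^{(b)}_{ij})$, the estimator $\widehat h$ is a measurable minimizer over $\mathcal H$ of

$$\widehat Q_{\alpha_n}(h)=\frac1n\sum_{i=1}^n\Big[\{Y_i-A_{i,1}(h)\}\{Y_i-A_{i,2}(h)\}+\alpha_nh(X_i)^2\Big].$$

Limits are taken as $n,n_N\to\infty$.

## 3 Estimation Rate via One Comparison Network

### 3.1 Statistical guarantee

Appendix A lists the hypotheses, all of which are assumed in the source paper. They specify a sampler error $\delta_{F,n}$, a comparison network $h^\circ$ with approximation error $\epsilon_{H,n}$, and a curvature exponent $\nu$. We also keep the original complexity measures:

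$$\mathcal C_n(m)=(N_n^2D_n^2+N_nD_n)\log(eN_nB_nnm)+\log\sum_{j=0}^s\binom pj+\log\log(enm),$$

$$\rho_n^2=\frac{\mathcal C_n(1)}{n}\ge\frac1n,\qquad \xi_{\mathrm{MC},n}^2=\frac{\mathcal C_n(m_n)}{nm_n}.$$

**Theorem 1** (Estimation rate)**.** *Under Assumptions 1–4, for any $m_n\ge1$ and $0<\alpha_n\le1$,*

$$\|\widehat h-h_0\|_2^2=O_p\left\{\frac{\rho_n^2+n_N^{-1}+\delta_{F,n}^2}{\alpha_n^2}+\frac{\epsilon_{H,n}^2}{\alpha_n}+\alpha_n^\nu\right\}. \tag{2}$$

Theorem 2 of the source paper asserts (2) with $\nu=\min\{\beta_{\mathrm{iv}},2\}$, where $\beta_{\mathrm{iv}}>0$ is its source exponent, and with the larger numerator

$$d_n^2=\rho_n^2+n_N^{-1}+\delta_{F,n}^2+\xi_{\mathrm{MC},n}^2.$$

That theorem and its consistency statement therefore follow. The two rates have the same order, because $\mathcal C_n(m)\le m\,\mathcal C_n(1)+\log m$ gives $\xi_{\mathrm{MC},n}^2\le2\rho_n^2$.

### 3.2 Comparison with the earlier proof

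A network far from $h^\circ$ has larger expected loss than $h^\circ$, so it is exponentially unlikely to fit the sample nearly as well. Rounding $\widehat h$ gives a member of a fixed finite set that does fit nearly as well. The rounded network must therefore be close to $h^\circ$. Appendices B and C give this argument in full, and Table 1 shows what it replaces.

Table 1: Steps of the two proofs. Numbers in the left column refer to the source paper.

| Earlier proof | Present proof |
|---|---|
| Separate sampling and Monte Carlo processes, a six-term expansion, two nets, and three Bernstein arguments (Lemmas 7–9) | One i.i.d. loss, one finite set, and the exponential moment (14) |
| Truncation to cubes, with tail corrections (Appendix D.2) | A rounding bound valid on all of $\mathbb R^p$ |
| Approximate instrument validity and comparison of two outcome regressions (Lemma 4, Proposition 1) | Not needed, since both risks are written against $Y$ |
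| Spectral bound on the Tikhonov bias | Not needed, since curvature is also applied at $h^\circ$ |
| Singular-value alignment of bases (Lemma 3) | Smoothness of Gram–Schmidt |

**Why is the source condition unnecessary?** The approximation and curvature assumptions already control the bias. Applied at $h^\circ$, they give

$$c\,\|h^\circ-h_{\alpha_n,0}\|_2^2\le C_H\epsilon_{H,n}^2/\alpha_n+C_R\alpha_n^\nu,\qquad \|h^\circ-h_0\|_2\le\epsilon_{H,n}.$$

A source condition or completeness may still be needed to verify these two assumptions in a particular model.

## 4 Conclusion

The Sparse Neural SIV rate reduces to a finite-class bound for an i.i.d. loss. This reduction proves the original theorem in full and removes several of its hypotheses. Like the original result, it concerns a global minimizer with known sparsity level and an independent nuisance sample.

## AI USE STATEMENT

An AI system wrote this paper, including its proofs.

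## A Estimation Assumptions

Abbreviate $\alpha=\alpha_n$ and $Q=Q_{\alpha_n}$, and let $\mathcal A=\{h-h':h,h'\in\mathcal H\}$. Negating the last layer negates a network, so $\mathcal A$ also contains the sums $h+h'$. Norms and expectations involving nuisance estimates are conditional on $\mathcal D^N$. All constants are nonnegative and independent of the sample sizes.

**Assumption 1** (Estimated instrument)**.** The projectors $P_\parallel=B_\parallel B_\parallel^T$ and $\widehat P_\parallel=\widehat B_\parallel\widehat B_\parallel^T$ obey $\|\widehat P_\parallel-P_\parallel\|_{\mathrm{op}}=O_p(n_N^{-1/2})$. For some $r_0>0$ and $L_T$,

$$\|E\{g(X)\mid C^TX\}-Tg\|_2\le L_T\|C-B_\perp\|_{\mathrm{op}}\|g\|_2 \tag{3}$$

whenever $g\in\mathcal A$ and $C\in\mathbb R^{p\times(p-q)}$ has orthonormal columns with $\|C-B_\perp\|_{\mathrm{op}}\le r_0$.

**Assumption 2** (Fitted sampler)**.** For some $\mathcal D^N$-measurable $\mathcal E_{F,n}=O_p(\delta_{F,n})$,

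$$\|\widehat Tg-E\{g(X)\mid\widehat Z,\mathcal D^N\}\|_2\le\mathcal E_{F,n}\|g\|_2+n^{-1},\qquad g\in\mathcal A. \tag{4}$$

With probability tending to one over $\mathcal D^N$, the coordinates of $X$ and $\widetilde X$ are sub-Gaussian with a fixed constant, and

$$E\,g(\widetilde X)^2\le C_V\|g\|_2^2+n^{-2},\qquad g\in\mathcal A. \tag{5}$$

**Assumption 3** (Bounded outcome and comparison network)**.** We have $|Y|\le M_Y$, and some nonrandom $h^\circ=h_n^\circ\in\mathcal H$ satisfies

$$\|h^\circ-h_0\|_2\le\epsilon_{H,n},\qquad Q(h^\circ)-Q(h_{\alpha,0})\le C_H\epsilon_{H,n}^2. \tag{6}$$

**Assumption 4** (Curvature)**.** For constants $c\in(0,1]$, $\nu>0$, and $C_R$,

$$Q(h)-Q(h_{\alpha,0})\ge c\alpha\|h-h_{\alpha,0}\|_2^2-C_R\alpha^{1+\nu},\qquad h\in\mathcal H. \tag{7}$$

These four assumptions are contained in Assumptions 5–8 of the source paper, respectively. In that paper's numbering, we omit Assumptions 1 and 4, the uniqueness and size restrictions in Assumption 2, the validity bound (12), the case $g=h_0$ of (11), and the source condition (14).

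## B Proof of the Main Estimation Theorem

We bound the operator error, deduce that networks far from $h^\circ$ have large expected loss, and then show that the minimizer avoids them. The first lemma corresponds to Lemma 5 of the source paper.

**Lemma 1** (Operator error)**.** *There is a $\mathcal D^N$-measurable $\eta_n=O_p(\delta_{F,n}+n_N^{-1/2})$ such that, with probability tending to one,*

$$\|\widehat Tg-Tg\|_2\le\eta_n\|g\|_2+n^{-1}\qquad\text{for all }g\in\mathcal A. \tag{8}$$

*Proof.* The matrix $(I-\widehat P_\parallel)B_\perp$ has its columns in $\mathrm{col}(\widehat B_\perp)$ and differs from $B_\perp$ by $(P_\parallel-\widehat P_\parallel)B_\perp=O_p(n_N^{-1/2})$. Gram–Schmidt orthonormalization is smooth near $B_\perp$ and fixes $B_\perp$. With probability tending to one, it therefore turns this matrix into an orthonormal basis $C$ of $\mathrm{col}(\widehat B_\perp)$, with $\|C-B_\perp\|_{\mathrm{op}}$ at most $r_0$ and of order $O_p(n_N^{-1/2})$. Given $\mathcal D^N$, conditioning on $C^TX$ is the same as conditioning on $\widehat Z$. Adding (3) and (4) gives (8) with $\eta_n=\mathcal E_{F,n}+L_T\|C-B_\perp\|_{\mathrm{op}}$. Off this event, set $\eta_n=0$. □

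**Conditioning.** From now on, fix a nuisance sample for which (5), (8), and the sub-Gaussian bound hold. Such samples have probability tending to one, and no constant below depends on which one is fixed. Put

$$K=M+M_Y,\qquad R_n=\frac{\rho_n^2+\eta_n^2}{\alpha^2}+\frac{\epsilon_{H,n}^2}{\alpha}+\alpha^\nu .$$

**Records.** Let $O_i$ consist of $(X_i,Y_i)$ and its $2m_n$ simulated treatments. Given $\mathcal D^N$, the records $O_1,\dots,O_n$ are i.i.d. Dropping the index for a generic record, define

$$\ell_h(O)=\{Y-A_1(h)\}\{Y-A_2(h)\}+\alpha h(X)^2,\qquad f_h=\ell_h-\ell_{h^\circ},$$

so that $\widehat Q_\alpha(h)=n^{-1}\sum_i\ell_h(O_i)$. Given $(X,Y)$, the two batch averages are independent with mean $\widehat Th$. Hence

$$E\ell_h=\|Y-\widehat Th\|_2^2+\alpha\|h\|_2^2. \tag{9}$$

Let $\pi_O(\phi)=\{A_1(\phi)+A_2(\phi)+2\phi(X)\}/4$, a weighted average of $\phi$ over the treatments in the record. Both residuals and $h(X)$ are bounded by $K$ in absolute value. Changing one factor at a time gives

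$$|\ell_h(O)-\ell_{h'}(O)|\le4K\,\pi_O(|h-h'|)\le 8K^2,\qquad h,h'\in\mathcal H. \tag{10}$$

**Lemma 2** (Expected excess loss)**.** *There is a constant $t_0\ge1$ such that every $h\in\mathcal H$ with $\|h-h^\circ\|_2^2\ge t_0R_n$ satisfies*

$$Ef_h\ge\frac{c\alpha}{4}\|h-h^\circ\|_2^2 .$$

*Proof.* Put $g=h-h^\circ$ and $g_+=h+h^\circ$. Both belong to $\mathcal A$ and are bounded by $2M$. Add (7) at $h$ to (7) at $h^\circ$, and use $\|h-h_{\alpha,0}\|_2^2+\|h^\circ-h_{\alpha,0}\|_2^2\ge\|g\|_2^2/2$:

$$Q(h)+Q(h^\circ)-2Q(h_{\alpha,0})\ge\frac{c\alpha}2\|g\|_2^2-2C_R\alpha^{1+\nu}.$$

Subtracting twice the second inequality in (6) leaves

$$Q(h)-Q(h^\circ)\ge\frac{c\alpha}2\|g\|_2^2-2C_H\epsilon_{H,n}^2-2C_R\alpha^{1+\nu}. \tag{11}$$

Next, (1) and (9) give

$$\begin{aligned}
Ef_h-\{Q(h)-Q(h^\circ)\}&=\langle\widehat Tg,\widehat Tg_+-2Y\rangle-\langle Tg,Tg_+-2Y\rangle\\
&=\langle(\widehat T-T)g,\widehat Tg_+-2Y\rangle+\langle Tg,(\widehat T-T)g_+\rangle .
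\end{aligned}$$

This is the expansion in equation (23) of the source paper, with $Y$ replacing both outcome regressions. By Cauchy–Schwarz, (8), and $\|Tg\|_2\le\|g\|_2\le2M$, its absolute value is at most

$$2K(\eta_n\|g\|_2+n^{-1})+\|g\|_2(2M\eta_n+n^{-1})\le4K(\eta_n\|g\|_2+n^{-1}). \tag{12}$$

By the definition of $R_n$, we have $\eta_n\le\alpha\sqrt{R_n}$, and each of $n^{-1}$, $\epsilon_{H,n}^2$, $\alpha^{1+\nu}$ is at most $\alpha R_n$. If $\|g\|_2^2\ge t_0R_n$ with $t_0\ge1$, these three quantities and $\eta_n\|g\|_2$ are therefore all at most $\alpha\|g\|_2^2/\sqrt{t_0}$. Combining (11) and (12),

$$Ef_h\ge\Big(\frac c2-\frac{8K+2C_H+2C_R}{\sqrt{t_0}}\Big)\alpha\|g\|_2^2 .$$

Choose $t_0$ so that the bracket is at least $c/4$. □

*Proof of Theorem 1.* Set

$$C_1=8K^2(2+C_V),\qquad \lambda=\frac{c\alpha}{8C_1},\qquad \kappa=\frac{c^2}{64C_1},$$

and fix $t\ge\max\{t_0,24/\kappa\}$. Call $h\in\mathcal H$ *distant* if $\|h-h^\circ\|_2^2\ge tR_n$.

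First consider one distant network, and write $g=h-h^\circ$. By (10), Jensen's inequality, (5), and $n^{-2}\le R_n\le\|g\|_2^2$,

$$Ef_h^2\le16K^2E\,\pi_O(g^2)=8K^2\{Eg(\widetilde X)^2+\|g\|_2^2\}\le C_1\|g\|_2^2. \tag{13}$$

Also $|\lambda f_h|\le1$ by (10). Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, Lemma 2 and (13) yield

$$Ee^{-\lambda f_h}\le1-\Big(\frac{\lambda c\alpha}4-\lambda^2C_1\Big)\|g\|_2^2=1-\kappa\alpha^2\|g\|_2^2\le e^{-\kappa t\rho_n^2}. \tag{14}$$

Next we sum over a finite set. Put $w(x)=1+\|x\|_\infty$. Lemma 3 in Appendix C constructs a nonrandom $\mathcal G\subseteq\mathcal H$ with $\log|\mathcal G|\le24n\rho_n^2$ such that every network is pointwise within $w/n$ of some member of $\mathcal G$. Define

$$F=\sum_{h\in\mathcal G\text{ distant}}\exp\Big\{-\lambda\sum_{i=1}^nf_h(O_i)\Big\},\qquad J=\frac{4K}n\sum_{i=1}^n\pi_{O_i}(w).$$

Independence, (14), and $n\rho_n^2\ge1$ give $EF\le e^{(24-\kappa t)n\rho_n^2}\le e^{24-\kappa t}$. The mean $EJ=2K\{Ew(X)+Ew(\widetilde X)\}$ is bounded by a constant under Assumption 2, and $\lambda\le1/(8C_1)$. By Markov's inequality, there is a constant $C_2$ such that

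$$F<e^{-\kappa t/2}\quad\text{and}\quad\lambda J\le\kappa t/2 \tag{15}$$

hold together with probability at least $1-e^{24-\kappa t/2}-C_2/t$.

Finally, take $\bar h\in\mathcal G$ with $|\bar h-\widehat h|\le w/n$. Since $\widehat Q_\alpha(\widehat h)\le\widehat Q_\alpha(h^\circ)$, inequality (10) gives

$$\sum_{i=1}^nf_{\bar h}(O_i)\le\sum_{i=1}^n\{\ell_{\bar h}(O_i)-\ell_{\widehat h}(O_i)\}\le J .$$

If $\bar h$ were distant, its term alone would give $F\ge e^{-\lambda J}$, which (15) excludes. Thus, on the event (15),

$$\begin{aligned}
\|\widehat h-h_0\|_2&\le\|\widehat h-\bar h\|_2+\|\bar h-h^\circ\|_2+\|h^\circ-h_0\|_2\\
&\le\frac{\|w\|_2}n+\sqrt{tR_n}+\epsilon_{H,n}\le(\|w\|_2+2)\sqrt{tR_n}.
\end{aligned}$$

Averaging over $\mathcal D^N$, this bound fails with probability at most $e^{24-\kappa t/2}+C_2/t+o(1)$. Since $\|w\|_2<\infty$ and $t$ can be arbitrarily large, $\|\widehat h-h_0\|_2^2/R_n=O_p(1)$. The bound on $\eta_n$ in Lemma 1 now gives (2). □

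## C Neural Sieve Complexity

It remains to construct $\mathcal G$. The rounding error is allowed to grow linearly in the input, so the bound holds on all of $\mathbb R^p$.

**Lemma 3** (Rounding a sparse network)**.** *There is a finite set $\mathcal G\subseteq\mathcal H$ with $\log|\mathcal G|\le24n\rho_n^2$ such that every $h\in\mathcal H$ has some $\bar h\in\mathcal G$ with*

$$|h(x)-\bar h(x)|\le\frac{w(x)}{n}=\frac{1+\|x\|_\infty}n\qquad\text{for all }x\in\mathbb R^p .$$

*Proof.* Drop the subscripts on $N_n,D_n,B_n$, and put $\Gamma=3NB$ and $\tau=1/(n\Gamma^{D+1})$. Let $\mathcal G$ consist of the networks in $\mathcal H$ whose parameters are integer multiples of $\tau$. Given $h$, round each parameter toward zero to such a multiple, and mark the resulting quantities with bars. Zero columns stay zero and no parameter grows in absolute value, so $\bar h\in\mathcal G$.

We claim that, for $l=0,\dots,D+1$,

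$$\|z_l\|_\infty\le\Gamma^lw(x),\qquad\|z_l-\bar z_l\|_\infty\le\tau\Gamma^lw(x).$$

Both bounds hold at $l=0$. Assume them at $l-1$, and put $a=\Gamma^{l-1}w(x)\ge1$. Each row of $W_l$, $\bar W_l$, and $W_l-\bar W_l$ has at most $N$ nonzero entries. Each activation is 1-Lipschitz and fixes zero. Hence $\|z_l\|_\infty\le NBa+B\le\Gamma a$, and

$$\begin{aligned}
\|z_l-\bar z_l\|_\infty&\le\|(W_l-\bar W_l)z_{l-1}\|_\infty+\|\bar W_l(z_{l-1}-\bar z_{l-1})\|_\infty+\tau\\
&\le N\tau a+NB\tau a+\tau\le\tau\Gamma a .
\end{aligned}$$

This proves the claim, and the case $l=D+1$ is the required approximation.

To count $\mathcal G$, choose $s$ columns containing the nonzero columns of $W_1$. At most $(D+1)N(N+1)\le4DN^2$ parameters remain, and each takes at most

$$2B/\tau+1\le n\Gamma^{D+2}\le(3NBn)^{3D}\le(eNBn)^{6D}$$

values. Therefore

$$\log|\mathcal G|\le\log\binom ps+24N^2D^2\log(eNBn)\le24\,\mathcal C_n(1)=24n\rho_n^2. \qquad\square$$
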